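\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rA}{r_{\mathrm{ABF}}}
\newcommand{\rF}{r_{\mathrm{FISTA}}}
\newcommand{\rN}{r_{\mathrm{NAG}}}

\begin{document}

\title{Linear Rate of the Accelerated Backward Forward Method for Large Condition Numbers: a Sharp Expansion and a Separation from FISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accelerated backward forward method and FISTA share the guarantee $\cO((1-\theta)^k)$, with $\theta=\sqrt{\mu/L}$, on composite problems whose smooth part is $\mu$-strongly convex and $L$-smooth. We study both with step size $1/L$ and the standard constant momentum. We show that the worst-case asymptotic rate of the backward forward method, in unrestricted dimension, is $1-\frac43\theta-\frac{4}{9\sqrt3}\theta^{3/2}+\cO(\theta^{7/4})$ as $\theta\to0$, and that it lies within $o(\theta^{5/2})$ of the rate of Nesterov's method on smooth problems. We then prove that FISTA cannot do as well. If $L/\mu$ is sufficiently large, or sufficiently close to one, there is a finite-dimensional problem on which the rate of FISTA is strictly worse than the worst-case rate of the backward forward method.
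\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{Problem}
\min_{x\in H}F(x)=f(x)+g(x)
\end{equation}
in a real Hilbert space $H$. Here $f:H\to\R$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$, and $g:H\to\R\cup\{\infty\}$ is proper, convex and lower-semicontinuous. The minimizer is denoted by $x^*$, and $F^*=F(x^*)$. The parameters are always
$$s=\frac1L,\qquad \theta=\sqrt{\frac{\mu}{L}},\qquad \lambda=\frac{1-\theta}{1+\theta}.$$

The strongly convex version of FISTA \cite{Beck_2009,Beck_2017} starts from $x_0=y_0$ and iterates
\begin{equation}\label{FISTA}\tag{FISTA-SC}
\left\{
\begin{aligned}
y_{k+1}&=\prox_{sg}\left(x_k-s\nabla f(x_k)\right),\\
x_{k+1}&=y_{k+1}+\lambda(y_{k+1}-y_k).
\end{aligned}
\right.
\end{equation}
It satisfies $F(y_k)-F^*=\cO((1-\theta)^k)$ \cite[Chapter 10]{Beck_2017}. For $g=0$, it is Nesterov's accelerated gradient method (NAG) \cite{Nesterov_2004}.

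The accelerated backward forward method applies the proximal operator after the extrapolation. It was introduced for convex problems by Taylor, Hendrickx and Glineur \cite{Taylor_2017}, whose computations indicate a slightly better worst case than that of FISTA. Wang and Peypouquet \cite{Wang_2026} proposed the strongly convex version
\begin{equation}\label{ABF}\tag{ABF}
\left\{
\begin{aligned}
y_{k+1}&=x_k-s\nabla f(x_k),\\
z_{k+1}&=y_{k+1}+\lambda(y_{k+1}-y_k)+\tfrac{\lambda s}{\gamma_k}(z_k-x_k),\\
x_{k+1}&=\prox_{\gamma_{k+1}g}(z_{k+1}),
\end{aligned}
\right.
\end{equation}
where $\gamma_0=s$, $\gamma_{k+1}=(1+\lambda)s$, $z_0\in H$, $x_0=\prox_{sg}(z_0)$ and $y_0=x_0-s\nabla f(x_0)$. They proved that $F(x_k)-F^*=\cO((1-\theta)^k)$. This leaves two questions. How far can the factor $1-\theta$ be lowered? And does the position of the proximal operator affect the true linear rate?

We call \emph{rate} of a run the number $\limsup_k(F(x_k)-F^*)^{1/k}$ for \eqref{ABF}, and the number $\limsup_k(F(y_k)-F^*)^{1/k}$ for \eqref{FISTA}. Let $\rA$ and $\rF$ be the suprema of these rates over all $H$, $f$, $g$ and initial points. Let $\rN$ be the supremum for \eqref{FISTA} with $g=0$. These three numbers depend only on $\theta$.

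The closest earlier work concerns $\rN$. Following Lessard, Recht and Packard \cite{Lessard_2016}, Gannot \cite{Gannot_2022} obtained $\rN\le1-\frac43\theta+o(\theta)$. Pokutta and Stellato \cite{Pokutta_2026} characterized $\rN$ by a linear program over measures, proved that $\frac43$ is sharp, and showed that $\rN$ has no general formula by radicals. These rates are for $g=0$. For composite problems, the optimal factor $(1-\theta)^2$ for the squared distance to $x^*$ is attained by a different algorithm \cite{Upadhyaya_2026}.

In this paper, we prove that, as $\theta\to0$,
$$\rA=1-\frac43\theta-\frac{4}{9\sqrt3}\theta^{3/2}+\cO(\theta^{7/4}),\qquad \rA=\rN+o(\theta^{5/2}),\qquad \rF\ge\rA+c\,\theta^{5/2},$$
with $c>0$. The expansion answers the first question, and, to our knowledge, its lower bound with the term $\theta^{3/2}$ is new even for NAG. The other two relations answer the second question for small $\theta$: at the order $\theta^{5/2}$, the nonsmooth term slows down \eqref{FISTA} but not \eqref{ABF}. We also prove that $\rA<\rF$ when $\theta$ is close to $1$.

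The gap $c\,\theta^{5/2}$ is far smaller than the error in the expansion, so the algorithms have to be compared without computing their rates. We show that every certificate of a nearly optimal rate for \eqref{FISTA} has a rigid shape, and that this shape allows us to convert it into a certificate of a strictly better rate for \eqref{ABF}.

Section \ref{Sec: form} writes the two algorithms in a common form. Section \ref{Sec: multipliers} relates their rates to certificates and constructs slow instances. The main estimates are in Section \ref{Sec: estimations}. Large condition numbers are treated in Section \ref{Sec: large}, and those close to one in Section \ref{Sec: small}. Section \ref{Sec: conclusions} lists what remains open.

\section{A common form of the two algorithms}\label{Sec: form}
After scaling and translating, we may assume that $L=1$, $x^*=0$ and $f(0)=g(0)=0$. Moving a linear term from $f$ to $g$ does not change \eqref{FISTA}, and only translates $y_k$ and $z_k$ in \eqref{ABF}. Hence we may also assume that $\nabla f(0)=0\in\partial g(0)$. Set
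$$\beta=1-\theta,\qquad \tilde g=\frac{g}{1-\theta^2},$$
and note that $(1-\theta^2)(1+\lambda)=2\beta$ and $(1-\theta^2)\lambda=\beta^2$.

The function $(\frac12\|\cdot\|^2-f)/(1-\theta^2)$ is convex and $1$-smooth. By Moreau's theorem \cite{Moreau_1965}, the gradients of such functions are exactly the proximal operators. Therefore, the relation
$$x-\nabla f(x)=(1-\theta^2)\prox_h(x)$$
identifies the admissible functions $f$ with the proper, convex and lower-semicontinuous functions $h$ such that $\min h=h(0)=0$.

Given a run, put $u_k=\prox_h(x_k)$ and $w_k=x_k-u_k$, and define
\begin{align*}
&\xi_k=y_{k+1},&&v_k=\frac{y_{k+1}}{1-\theta^2},&&p_k=u_k-v_k&&\text{for \eqref{FISTA}},\\
&\xi_k=x_{k+1},&&v_k=\frac{y_{k+1}}{1-\theta^2}-p_k,&&p_k=\frac{z_{k+1}-x_{k+1}}{(1-\theta^2)\gamma_{k+1}}&&\text{for \eqref{ABF}}.
\end{align*}
In both cases, the extrapolation step reads $x_{k+1}=2\beta v_k-\beta^2v_{k-1}$. Hence, for $k\ge1$,
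\begin{gather}
u_k=v_k+p_k,\qquad w_k=-(v_k-2\beta v_{k-1}+\beta^2v_{k-2})-p_k,\label{E: linear}\\
w_k\in\partial h(u_k),\qquad p_k\in\partial\tilde g(\xi_k).\label{E: inclusions}
\end{gather}
The algorithms differ in the point $\xi_k$, which is $(1-\theta^2)v_k$ for \eqref{FISTA} and $2\beta v_k-\beta^2v_{k-1}$ for \eqref{ABF}. We call $\limsup_k\|v_k\|^{1/k}$ the \emph{radius} of the run.

\begin{lemma}\label{Lem: radius}
Every run has a radius $\rho\le\sqrt\beta$. Its rate is at most $\rho^2$, with equality for \eqref{FISTA}. Moreover, the rate of any run of NAG is also the rate of a run of \eqref{ABF} in the same space, with $g=0$. In particular, $\rN\le\rA$.
\end{lemma}

\begin{proof}
Since $\|u_k\|,\|w_k\|\le\|x_k\|$, the vectors $u_k,w_k,p_k,\xi_k$ are all $\cO(\|v_k\|+\|v_{k-1}\|+\|v_{k-2}\|)$. The relation between rate and radius then follows from
$$\frac{\theta^2}{2}\|\xi_k\|^2\le F(\xi_k)\le\frac12\|\xi_k\|^2+\langle p_k,\xi_k\rangle.$$
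The guarantees of \cite{Beck_2017,Wang_2026} give $\|\xi_k\|=\cO(\beta^{k/2})$, and so $\rho\le\sqrt\beta$. For \eqref{ABF}, this uses $v_k=\frac\beta2v_{k-1}+\frac{1}{2\beta}\xi_k$.

Given a run of NAG, replace $h$ by $\sup_k\{h(u_k)+\langle w_k,\cdot-u_k\rangle\}$. This changes neither the run nor the minimizer. The new $h$ is Lipschitz continuous, so $\prox_h$ is onto. When $g=0$, \eqref{ABF} computes $x_1=y_1=(1-\theta^2)\prox_h(z_0)$ and then coincides with NAG. For a suitable $z_0$, it thus reproduces the given run with a delay of one step. The rates agree because $\|v_k\|=\|u_k\|\le\|x_k\|$.
\end{proof}

\section{Multipliers and convergence rates}\label{Sec: multipliers}
We use Zames--Falb multipliers \cite{Zames_1968} with exponential weights \cite{Lessard_2016,Freeman_2018}. That the absence of a multiplier produces a bad trajectory in sufficiently high dimension was shown in \cite{Kharitenko_2022} for stability problems and, with sums of planar spirals, in \cite{Pokutta_2026} for NAG. The two propositions below adapt these ideas to a pair of functions.

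For $\rho\in(0,1)$, let $\cM_\rho$ be the convex cone of all series
$$M(\zeta)=m_0-\sum_{j\in\mathbb Z\setminus\{0\}}m_j\zeta^j,\qquad m_j\ge0,\quad M(\rho)\ge0,\quad M(1/\rho)\ge0.$$
We regard them as functions on the unit circle $\T$. The coefficients of a second multiplier $N$ are denoted by $n_j$. Since $t\mapsto M(e^t)$ is concave, $\cM_\rho$ increases with $\rho$. Since $m_j\le m_0\rho^{|j|}$, the elements with $m_0\le1$ form a compact set for uniform convergence on $\T$. Adding the two constraints gives
\begin{equation}\label{E: dominance}
|M-m_0|\le\frac{2\rho}{1+\rho^2}\,m_0\quad\text{on }\T,
\end{equation}
so that $\re M>0$ unless $M=0$. Set
$$b=\frac\beta\rho,\qquad W=-\Big(1-\frac b\zeta\Big)^2,\qquad G=\begin{cases}1&\text{for \eqref{FISTA}},\\ \zeta(1+W)=2b-b^2/\zeta&\text{for \eqref{ABF}}.\end{cases}$$
For $M,N\in\cM_\rho$, $\zeta\in\T$ and $v,p\in\C$, define
\begin{equation}\label{E: Q}
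\begin{aligned}
Q(v,p)&=\re\big[\overline{(Wv-p)}\,M\,(v+p)\big]+\re\big[\bar p\,NG\,v\big]\\
&=-T_M|v|^2-(\re M)|p|^2+\re(\bar p\,Xv),
\end{aligned}
\end{equation}
where
$$T_M=-\re(\overline WM),\qquad X=GN-M+W\overline M.$$
These quantities depend on $\rho$ through $b$.

\begin{proposition}\label{Prop: upper}
Take $G$ as for \eqref{ABF}. If $M,N\in\cM_\rho$ satisfy $|X|^2<4T_M\re M$ on $\T$, then no run of \eqref{ABF} has radius $\rho$.
\end{proposition}

\begin{proof}
Suppose that some run has radius $\rho$. By continuity, there is $\varepsilon>0$ such that $Q\le-\varepsilon(|v|^2+|p|^2)$ on $\T$ when $\rho$ is replaced by any $\rho'>\rho$ close enough to $\rho$. Fix such a $\rho'$ and an integer $n\ge1$. For each sequence $(a_k)$ of the run, put $\hat a_k=(\rho')^{-k}a_{n+k}$ if $k\ge0$, and $\hat a_k=0$ if $k<0$. These sequences are square summable.

We have $h,h^*\ge0$ and $\langle w_k,u_i\rangle\le h(u_i)+h^*(w_k)$, with equality for $i=k$. Therefore
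$$C(j):=\sum_k\langle\hat w_k,\hat u_{k+j}\rangle\le A(\rho')^{j}+B(\rho')^{-j},\qquad C(0)=A+B,$$
where $A=\sum_{k\ge0}(\rho')^{-2k}h(u_{n+k})$ and $B=\sum_{k\ge0}(\rho')^{-2k}h^*(w_{n+k})$. Letting $\zeta$ act as the forward shift, we get
$$\langle\hat w,M\hat u\rangle_{\ell^2}\ge A\,M(\rho')+B\,M(1/\rho')\ge0.$$
In the same way, $\langle\hat p,N\hat\xi/\rho'\rangle_{\ell^2}\ge0$.

We have $\hat u=\hat v+\hat p$. The identities $\hat w=W\hat v-\hat p$ and $\hat\xi/\rho'=G\hat v$ hold except at $k=0,1$, where the errors are $\cO(e_n)$ with $e_n^2=\|v_{n-1}\|^2+\|v_{n-2}\|^2$. Adding the two inequalities and using Parseval's identity gives
$$0\le-\varepsilon\Sigma+K\big(e_n\sqrt\Sigma+e_n^2\big),\qquad \Sigma=\|\hat v\|_{\ell^2}^2+\|\hat p\|_{\ell^2}^2,$$
with $K$ independent of $n$ and $\rho'$. Thus $\Sigma=\cO(e_n^2)$, uniformly. Letting $\rho'\downarrow\rho$, we see that $V_n=\sum_{k\ge n}\rho^{-2k}\|v_k\|^2$ is finite and satisfies $V_n\le K'(V_{n-2}-V_n)$ for a constant $K'$. Hence $V_n$ decays geometrically, and the radius is less than $\rho$, a contradiction.
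\end{proof}

\begin{proposition}\label{Prop: lower}
Let $\rho\in(0,1)$ and $G=1$.
\begin{itemize}
\item[(i)] If no nonzero pair $(M,N)\in\cM_\rho^2$ satisfies $Q\le0$ for all $\zeta,v,p$, then some finite-dimensional run of \eqref{FISTA} has rate $\rho^2$.
\item[(ii)] If no nonzero $M\in\cM_\rho$ satisfies $T_M\ge0$ on $\T$, then some finite-dimensional run of NAG has rate $\rho^2$.
\end{itemize}
\end{proposition}

\begin{proof}
We prove (i). The proof of (ii) is the same, with $N=0$, $p=0$ and $g=0$.

\emph{The trajectory.} The set $\mathcal K$ of pairs with $m_0+n_0=1$ is convex and compact, and $Q$ is linear and continuous in $(M,N)$. By compactness, there are triples $(\zeta_i,v^i,p^i)$, $1\le i\le d$, such that the corresponding map $(Q_1,\dots,Q_d):\mathcal K\to\R^d$ avoids the nonpositive orthant. By separation, a nonnegative combination of the $Q_i$ is positive on $\mathcal K$. Rescaling $(v^i,p^i)$, we may assume that $\sum_iQ_i>0$ on $\mathcal K$. By \eqref{E: Q}, some $v^i$ is nonzero. In $\C^d=\R^{2d}$, set
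$$v_k=\big((\rho\zeta_i)^kv^i\big)_i,\qquad p_k=\big((\rho\zeta_i)^kp^i\big)_i,$$
and define $u_k,w_k$ by \eqref{E: linear}.

\emph{The functions.} We have $\langle w_k,u_{k+j}\rangle=\rho^{2k+j}C(j)$ for a bounded sequence $C$. Taking $N=0$ shows that $m_0C(0)-\sum_{j\ne0}m_jC(j)\ge0$ for all $M\in\cM_\rho$. For $i,j\ge1$, apply this to
$$M=1-\frac{\zeta^{-i}-\rho^i}{\rho^{-i}-\rho^i}-\frac{\zeta^j-\rho^j}{\rho^{-j}-\rho^j},$$
which vanishes at $\rho$ and $1/\rho$. We obtain $A_i+B_j\le C(0)$, where
$$A_i=\frac{C(-i)-\rho^iC(0)}{\rho^{-i}-\rho^i},\qquad B_j=\frac{C(j)-\rho^jC(0)}{\rho^{-j}-\rho^j}.$$
With $A=\sup_iA_i$ and $B=C(0)-A$, it follows that $C(j)\le A\rho^j+B\rho^{-j}$ for all $j\in\mathbb Z$. Hence the affine functions $l_k=\langle w_k,\cdot\rangle-B\rho^{2k}$ satisfy
\begin{equation}\label{E: interpolation}
l_k(u_i)\le l_i(u_i)\qquad\text{for all }i,k\ge0.
\end{equation}
This means that $h=\sup_{k\ge0}l_k$ satisfies $w_k\in\partial h(u_k)$. The same argument with $M=0$ gives a Lipschitz convex function $\tilde g$ with $p_k\in\partial\tilde g((1-\theta^2)v_k)$.

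\emph{The initial condition.} Add a coordinate, with unit vector $e$, on which $\tilde g$ does not depend. Keep all the $p_k$, and replace $v_{-2},v_{-1},v_0,v_1$ by $De$, $De$, $v_0+e$, $v_1-e$, where $D>0$. Redefine $u_k,w_k$ for $k\ge0$ by \eqref{E: linear}, and keep the formula for $l_k$ when $k\ge2$. For these $k$, the point $u_k$ is unchanged, and $w_k$ changes by a multiple of $e$ that does not depend on $D$. So \eqref{E: interpolation} still holds for $i,k\ge2$. Put
$$\Lambda=\sup\{l_k(u_i):k\ge2,\ i=0,1\},\qquad l_k=\Lambda+\langle w_k,\cdot-u_k\rangle\quad(k=0,1).$$
As $D\to\infty$, we have $w_0=(1-\theta^2)De+\cO(1)$ and $w_1=-\beta^2De+\cO(1)$. The $e$-coordinates of $u_0,u_1,u_2,u_3,\dots$ are $1,-1,0,0,\dots$. Hence $l_k(u_i)\to-\infty$ for $k=0,1$, uniformly in $i\neq k$, and \eqref{E: interpolation} holds in full for large $D$.

With $h=\sup_kl_k$, both \eqref{E: linear} and \eqref{E: inclusions} now hold for all $k\ge0$. Letting $k\to\infty$ shows that $0$ minimizes $h$ and $\tilde g$. Consequently, \eqref{FISTA} started at $x_0=y_0=(1-\theta^2)De$ generates $y_{k+1}=(1-\theta^2)v_k$. This run has radius $\rho$, and so its rate is $\rho^2$.
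\end{proof}

\section{Estimates for the multipliers}\label{Sec: estimations}
In this section and the next, $\theta\to0$, possibly along a sequence, and radii and multipliers depend on $\theta$. The symbols $\cO$, $o$ and $\asymp$ are uniform in the other variables, and $c$ denotes positive constants independent of $\theta$. We write $\zeta=e^{i\omega}$ with $|\omega|\le\pi$, and set
$$\Omega=2-2\cos\omega\asymp\omega^2,\qquad \ell=\theta+|\omega|,\qquad R=\tfrac43\theta+\Omega.$$
The critical frequency, the critical radius and the critical band are
$$\omega_0=\sqrt2\,\Big(\frac\theta3\Big)^{3/4},\qquad \rho_*=1-\frac{2\theta+\omega_0^2}{3},\qquad \cB=\Big\{\omega:\frac{\omega_0}2\le|\omega|\le2\omega_0\Big\}.$$

We only consider radii with $\sigma:=1-\rho\in[\frac\theta2,\frac{3\theta}4]$. Then $\tau:=1-b=(\theta-\sigma)/\rho\asymp\theta$, and
\begin{equation}\label{E: W}
\re W=b^2\sin^2\omega-(1-b\cos\omega)^2,\quad \im W=-2b\sin\omega\,(1-b\cos\omega),\quad |W|=\tau^2+b\Omega\asymp\ell^2.
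\end{equation}
A direct computation gives
\begin{equation}\label{E: T_exact}
T_{1-1/\zeta}=\frac\Omega2\big[\tau(1+3b)+b^2\Omega\big],\qquad T_{1/\zeta}=\tau^2-\frac{1+b^2}{2}\Omega.
\end{equation}
Consider $M_\rho=1-\rho/\zeta=(1-1/\zeta)+\sigma/\zeta\in\cM_\rho$, the weighted off-by-one multiplier of \cite{Lessard_2016}. If $|\rho-\rho_*|\le\theta^{3/2}$, then $2\tau-\sigma=-\omega_0^2+3(\rho-\rho_*)+\cO(\theta^2)$ and $\sigma\tau^2=\frac12\omega_0^4+\cO(\theta^{7/2})$. Hence \eqref{E: T_exact} yields
\begin{equation}\label{E: T0}
T_{M_\rho}=\frac{b^2}{2}(\Omega-\omega_0^2)^2+3(\rho-\rho_*)\Omega+\cO\big(\theta^2(\Omega+\omega_0^2)\big).
\end{equation}
Outside $\cB$, we have $|\Omega-\omega_0^2|\asymp\Omega+\omega_0^2\asymp\ell^2+\theta^{3/2}$. So, if $\rho=\rho_*+\cO(\theta^{7/4})$, then
\begin{equation}\label{E: T0_bounds}
T_{M_\rho}\ge c\,\ell^2(\ell^2+\theta^{3/2})\ \text{ outside }\cB,\qquad T_{M_\rho}\ge-\cO(\theta^{13/4})\ \text{ on }\cB.
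\end{equation}

Let $\phi_j=\theta|j|+\min\{1,\theta j^2\}$. We say that a multiplier $M$ is \emph{regular} if
$$m_{-1}=1+o(1),\qquad M(1)=\tfrac23\theta+o(\theta),\qquad \sum_{j\ne0,-1}m_j\phi_j=o(\theta).$$
Since $1-\cos j\omega\le(2+\omega^2/\theta)\phi_j$ and $|\sin j\omega|\le|\omega|\phi_j/\theta$, a regular multiplier satisfies
\begin{equation}\label{E: regular}
m_0=1+o(1),\qquad 2\re M=(1+o(1))R,\qquad \im M=\sin\omega+o(|\omega|).
\end{equation}
For fixed $M$, we have $\partial_\rho T_M=\frac{2b}{\rho}\re\big[\overline M(1-b/\zeta)/\zeta\big]$. If $M$ is regular, then $M=\cO(\ell)$. For $|\omega|\le\sqrt\theta$, we also have $M=\frac23\theta+i\omega+o(\ell)$ and $(1-b/\zeta)/\zeta=\tau+i\omega+o(\ell)$. Therefore
\begin{equation}\label{E: sensitivity}
\partial_\rho T_M=\cO(\ell^2)\ \text{ on }\T,\qquad \partial_\rho T_M\ge c\,\ell^2\ \text{ for }|\omega|\le\sqrt\theta,
\end{equation}
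with absolute constants once $\theta$ is small.

The next result provides both the lower bound and the rigidity of the certificates.

\begin{proposition}\label{Prop: rigidity}
There is an absolute constant $K_0$ with the following property. Let $\rho=\rho_*+\cO(\theta^{7/4})$, and let $M\in\cM_\rho\setminus\{0\}$ satisfy $T_M\ge0$ on $\T$. Then, for small $\theta$, we have $\rho>\rho_*-K_0\theta^{7/4}$ and $m_{-1}>0$, and $M/m_{-1}$ is regular.
\end{proposition}

\begin{proof}
We average the inequality $T_M\ge0$ over frequencies close to $\omega_0$. Let $\chi=-\im W/\re W$. On the complex disk $|\omega-\omega_0|\le\omega_0/2$, the expression for $\re W$ in \eqref{E: W} equals $\omega^2(1+\cO(\theta^{1/2}))$, and that for $\im W$ is $\cO(\theta\omega_0)$. By Cauchy's estimates, for each $n\ge0$,
\begin{equation}\label{E: chi}
\chi^{(n)}(\omega)=\cO(\theta^{1/4}\omega_0^{-n})\qquad\text{for }|\omega-\omega_0|\le\omega_0/4.
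\end{equation}
Fix a random variable $Y$ with a $C^\infty$ density supported in $[-1,1]$. There is $c_1>0$ such that $|\mathbb E\,e^{itY}|\le1-c_1\min\{1,t^2\}$ for all $t\in\R$. Let $\omega=\omega_0(1+\epsilon Y)$ with $\epsilon=K_1\theta^{1/8}$, where the absolute constant $K_1$ is so large that
\begin{equation}\label{E: epsilon}
c_1\epsilon^2\omega_0\ge4\theta,\qquad c_1\epsilon^2\ge4\max|\chi(\omega)|.
\end{equation}
With $B=\theta^{3/4}$, define
$$C(t)=\mathbb E\big[\cos t\omega-\chi(\omega)\sin t\omega\big],\qquad a(t)=(1-B)\rho^t+B\rho^{-t},\qquad d(t)=a(t)-C(t).$$
Then
\begin{equation}\label{E: average}
0\ge-\mathbb E\frac{T_M}{\re W}=m_0-\sum_{j\ne0}m_jC(j)=(1-B)M(\rho)+BM(1/\rho)+\sum_{j\ne0}m_jd(j).
\end{equation}
For $M_\rho$, the same average equals $1-\rho\,C(-1)$. Since $\Omega-\omega_0^2=\cO(\epsilon\omega_0^2)$, formula \eqref{E: T0} gives
\begin{equation}\label{E: d-1}
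d(-1)=\frac{1-\rho\,C(-1)}{\rho}-B\Big(\frac1\rho-\rho\Big)=3(\rho_*-\rho)+\cO(\theta^{7/4}),
\end{equation}
with an absolute implied constant. We claim that
\begin{equation}\label{E: claim}
d(j)\ge c\,\theta^{9/16}\phi_j\qquad\text{for all }j\ne0,-1.
\end{equation}

\emph{Case $|j|\le1/\omega_0$.} For $|t|\le1/\omega_0$, we have $d''(t)\ge-C''(t)\ge\omega_0^2/2$, because $\cos1>\frac12$. Interpolating $d$ at $0$ and $-1$, with $d(0)=0$ and $d(-1)=o(\omega_0^2)$, we get
$$d(j)\ge\tfrac14\omega_0^2\,j(j+1)-|j\,d(-1)|\ge\tfrac1{10}\omega_0^2j^2.$$
This implies \eqref{E: claim}, since $\phi_j\le2\theta j^2$.

\emph{Case $1/\omega_0<|j|\le c_1/(4\theta)$.} Let $\Delta=c_1\min\{1,(\epsilon\omega_0j)^2\}$. By \eqref{E: epsilon}, both $\theta|j|$ and $\max|\chi|$ are at most $\Delta/4$. Since $a(j)\ge1-\theta|j|$ and $C(j)\le1-\Delta+\max|\chi|$, we get $d(j)\ge\Delta/2\ge2\theta|j|$. This implies \eqref{E: claim}, since $\theta|j|\ge c\,\theta^{1/4}$.

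\emph{Case $|j|>c_1/(4\theta)$.} Integrating by parts eight times and using \eqref{E: chi}, we find $C(j)=\cO((\epsilon\omega_0|j|)^{-8})=\cO(\theta)$. On the other hand, the inequality $x+y\ge x^{1/4}y^{3/4}$ gives
$$a(j)\ge\tfrac12\big(\rho^{|j|}+B\rho^{-|j|}\big)\ge\tfrac12B^{3/4}\rho^{-|j|/2}\ge\tfrac12\theta^{9/16}\big(1+\tfrac14\theta|j|\big).$$
This completes the proof of \eqref{E: claim}.

From \eqref{E: average} and \eqref{E: claim}, we obtain
$$c\,\theta^{9/16}\sum_{j\ne0,-1}m_j\phi_j\le-d(-1)\,m_{-1}.$$
If $d(-1)>0$ or $m_{-1}=0$, then $m_j=0$ for all $j\ne0$, and \eqref{E: average} forces $M=0$. Thus $m_{-1}>0$ and $d(-1)\le0$, and \eqref{E: d-1} gives the bound on $\rho$.

Normalize $m_{-1}=1$. Then $\sum_{j\ne0,-1}m_j\phi_j=\cO(\theta^{19/16})=o(\theta)$. Finally, $M(\rho)\ge0$ and \eqref{E: average} give
$$\sum_{j\ne0}m_j(\rho^j-1)\le M(1)\le\sum_{j\ne0}m_j\big(C(j)-1\big).$$
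On both sides, the term $j=-1$ is $\frac23\theta+o(\theta)$. For the other terms, we use $\rho^j-1\ge-\theta|j|$ and $C(j)-1\le|j|\max|\omega\chi|=\cO(\theta|j|)$. Hence $M(1)=\frac23\theta+o(\theta)$.
\end{proof}

We now show that a regular certificate for the smooth method extends to \eqref{ABF}, provided it has a margin $c\,\theta^4$ on the band. The constant $c$ may be arbitrarily small.

\begin{proposition}\label{Prop: transfer}
Let $\rho_1=\rho_*+\cO(\theta^{7/4})$, and let $M\in\cM_{\rho_1}$ be regular. Suppose that, at the radius $\rho_1$,
$$T_M\ge c\,\theta^4\ \text{ on }\cB,\qquad T_M\ge-\cO(\theta^{5/2}\ell^2)\ \text{ for }|\omega|\le\sqrt\theta,$$
for some fixed $c>0$. Then $\rA\le\rho_1^2$ for small $\theta$.
\end{proposition}

\begin{proof}
Replace $M$ by $M+\theta^{7/8}M_{\rho_1}$, which is also a regular element of $\cM_{\rho_1}$. By \eqref{E: T0_bounds}, this costs at most $\cO(\theta^{33/8})=o(\theta^4)$ on $\cB$, while the gain outside $\cB$ dominates $\theta^{5/2}\ell^2$. So there is $c_2>0$ such that
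\begin{equation}\label{E: margin}
T_M\ge c_2\,\theta\ell^2(\ell^2+\theta^{3/2})\qquad\text{for }|\omega|\le\sqrt\theta.
\end{equation}
By \eqref{E: sensitivity}, this holds at every radius $\rho\in[\rho_1,\sqrt\beta]$. Fix such a $\rho$, and set
$$S=\Big(\rho+\frac1\rho-\zeta-\frac1\zeta\Big)\Big(\frac43\theta+\frac15\Big(2-\zeta-\frac1\zeta\Big)\Big),\qquad N=\frac{M-S}{\zeta}.$$
Up to $o(1)$, the coefficients of $\zeta^{-2},\zeta^{-1},1,\zeta,\zeta^2$ in $M-S$ are $-\frac15,-\frac15,-\frac15,\frac45,-\frac15$. The other coefficients are those of $M$. Since $S(\rho)=S(1/\rho)=0$, we conclude that $N\in\cM_\rho$.

With $G=\zeta(1+W)$, we find $X=2W\re M-(1+W)S$. We substitute \eqref{E: regular} and
$$W=\frac\Omega\zeta+\cO(\theta\ell),\qquad 1+\frac\Omega\zeta=\frac1\zeta\Big(2-\frac1\zeta\Big),\qquad S=\Omega\Big(\frac43\theta+\frac\Omega5\Big)+\cO(\theta^2R),$$
to obtain
$$\zeta X=\frac{\Omega^2}{5}\Big(3+\frac1\zeta\Big)-\frac43\theta\Omega\Big(1-\frac1\zeta\Big)+o(\Omega R)+\cO(\theta\ell R).$$
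The second term is also $\cO(\theta\ell R)$, and $|3+1/\zeta|^2=16-3\Omega$. Therefore
\begin{equation}\label{E: X}
|X|\le\tfrac15\Omega^2\sqrt{16-3\Omega}+o(\Omega R)+\cO(\theta\ell R).
\end{equation}
Fix $\eta\in(0,1)$ with $3\eta^4<2c_2$. We verify that $|X|^2<4T_M\re M$ in two ranges.

\emph{Case $|\omega|\le\eta\sqrt\theta$.} Here \eqref{E: X} gives $|X|\le(\eta^2+o(1))\theta\ell^2+\cO(\theta^2\ell)$. Using \eqref{E: margin} and $4\re M\ge2\theta$, we get
$$|X|^2\le3\eta^4\theta^2\ell^4+\cO(\theta^4\ell^2)<2c_2\,\theta^2\ell^2(\ell^2+\theta^{3/2})\le4T_M\re M.$$

\emph{Case $|\omega|\ge\eta\sqrt\theta$.} Here $R=\cO(\Omega)$ and $\theta\ell=o(\Omega)$. Since $\Omega(16-3\Omega)\le\frac{64}3$, \eqref{E: X} gives
$$|X|^2\le\big(\tfrac{64}{75}+o(1)\big)\Omega^3.$$
Write $M=(1-1/\zeta)+\frac23\theta+E$. By \eqref{E: regular}, $\re E=o(\Omega)$ and $\im E=o(|\omega|)$. By \eqref{E: W}, $|W|=(1+o(1))\Omega$ and $\im W=\cO(|\omega|^3)$. Hence $T_E=o(\Omega^2)$, and \eqref{E: T_exact} yields
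$$T_M\ge\tfrac12\Omega^2+\big(2\tau-\tfrac23\theta\big)\Omega-o(\Omega^2)\ge\big(\tfrac12-o(1)\big)\Omega^2,$$
because $\rho\ge\rho_1$ implies $\tau\ge\frac\theta3-o(\theta)$. Thus $4T_M\re M\ge(1-o(1))\Omega^3>|X|^2$.

By Proposition \ref{Prop: upper}, no run of \eqref{ABF} has its radius in $[\rho_1,\sqrt\beta]$. Lemma \ref{Lem: radius} concludes the proof.
\end{proof}

\section{Convergence rates for large condition numbers}\label{Sec: large}
We can now state our main result.

\begin{theorem}\label{Thm: main}
Consider \eqref{ABF} and \eqref{FISTA} for problem \eqref{Problem}, with $s=1/L$, $\theta=\sqrt{\mu/L}$ and $\lambda=\frac{1-\theta}{1+\theta}$.
\begin{itemize}
\item[(i)] As $\theta\to0$, both $\rA$ and $\rN$ are equal to
$$1-\frac43\theta-\frac{4}{9\sqrt3}\,\theta^{3/2}+\cO(\theta^{7/4}).$$
The lower bound is realized by finite-dimensional problems with $g=0$.
\item[(ii)] As $\theta\to0$, we have $0\le\rA-\rN=o(\theta^{5/2})$.
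\item[(iii)] There are $c,\theta_0>0$ such that, for every $\theta\in(0,\theta_0)$, some finite-dimensional run of \eqref{FISTA} satisfies
$$\limsup_{k\to\infty}\big(F(y_k)-F^*\big)^{1/k}\ge\rA+c\,\theta^{5/2}.$$
\end{itemize}
\end{theorem}

\begin{remark}
The number $\rA$ also governs bounds that are uniform over the class. For every $r>\rA$, there is $K=K(r,\theta)$ such that all runs of \eqref{ABF} satisfy
$$F(x_k)-F^*\le K\,r^kL\,\|z_0-x^*+s\nabla f(x^*)\|^2\qquad\text{for all }k\ge0.$$
Otherwise, there would be normalized runs, indexed by $i\ge1$, with $\|z_0^i\|=2^{-i}$ and $\sup_kr^{-k}F^i(x_k^i)\ge i$. Their Hilbert direct sum would be a run of rate at least $r$. For $r<\rA$, no bound $\cO(r^k)$ holds for all runs, even with a constant depending on the run.
\end{remark}

\subsection{Proof of Theorem \ref{Thm: main}}
(i) Let $\rho=\rho_*-K_0\theta^{7/4}$. By Proposition \ref{Prop: rigidity}, for small $\theta$, no nonzero $M\in\cM_\rho$ satisfies $T_M\ge0$. Proposition \ref{Prop: lower}(ii) and Lemma \ref{Lem: radius} then give finite-dimensional runs of NAG and of \eqref{ABF} with $g=0$ and rate $\rho^2$.

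Next, let $\rho_1=\rho_*+\theta^{7/4}$. The multiplier $M_{\rho_1}$ is regular. By \eqref{E: T0} and \eqref{E: T0_bounds}, $T_{M_{\rho_1}}$ is at least $c\,\theta^{13/4}$ on $\cB$, and positive elsewhere. Proposition \ref{Prop: transfer} applies, so that
$$\rho^2\le\rN\le\rA\le\rho_1^2.$$
Since $\rho_*^2=1-\frac43\theta-\frac{4}{9\sqrt3}\theta^{3/2}+\cO(\theta^2)$, this proves (i).

\medskip\noindent
(ii) Fix $\varepsilon>0$, and let $\rho=\sqrt{\rN}+\varepsilon\theta^{5/2}$. No run of NAG has rate $\rho^2$, so Proposition \ref{Prop: lower}(ii) provides a nonzero $M\in\cM_\rho$ with $T_M\ge0$. By (i) and Proposition \ref{Prop: rigidity}, we may take $M$ regular. At the radius $\rho_1=\rho+\varepsilon\theta^{5/2}$, estimate \eqref{E: sensitivity} gives $T_M\ge c\,\varepsilon\theta^{5/2}\ell^2$ for $|\omega|\le\sqrt\theta$. Since $\ell^2\asymp\theta^{3/2}$ on $\cB$, Proposition \ref{Prop: transfer} yields $\sqrt{\rA}\le\sqrt{\rN}+2\varepsilon\theta^{5/2}$ for small $\theta$. As $\varepsilon$ is arbitrary, (ii) follows.

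\medskip\noindent
(iii) Let $\delta=\varepsilon\theta^{5/2}$ and $\rho=\sqrt{\rA}+\delta$, where the absolute constant $\varepsilon>0$ is chosen below. It suffices to show that the hypothesis of Proposition \ref{Prop: lower}(i) holds for all small $\theta$. Suppose instead that, along a sequence $\theta\to0$, there are nonzero pairs $(M,N)\in\cM_\rho^2$ with $Q\le0$, where $G=1$. Taking $v=1$ and $p=0$, $W$, $W/2$ in \eqref{E: Q} gives
\begin{equation}\label{E: three}
T_M\ge0,\qquad T_N\ge0,\qquad T_{M+N}\ge\tfrac12|W|^2\re M.
\end{equation}
By (i) and Proposition \ref{Prop: rigidity}, $M$ and $N$ are nonnegative multiples of regular multipliers. We normalize $m_{-1}+n_{-1}=1$, so that $P=M+N$ is regular. Taking $\zeta=-1$ and $v=p=1$ in \eqref{E: Q} gives
$$N(-1)\le2\big(1+(1+b)^2\big)M(-1)\le10\,M(-1).$$
Since $M(-1)=(2+o(1))m_{-1}$ and $N(-1)=(2+o(1))n_{-1}$, we get $m_{-1}\ge\frac1{12}$. By \eqref{E: three}, \eqref{E: W} and \eqref{E: regular}, there is an absolute constant $c_3>0$ such that
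$$T_P\ge0\ \text{ on }\T,\qquad T_P\ge c_3\theta^4\ \text{ on }\cB.$$

We spend half of this margin on a smaller radius. Let $\rho_1=\rho-2\delta$ and $t=\rho_1/\rho$, and let $P_1$ be obtained from $P$ by multiplying the coefficient of $\zeta^j$ by $t^{|j|}$. Since $t^{|j|}\rho_1^{\pm j}\le\rho^{\pm j}$, we have $P_1\in\cM_{\rho_1}$. Moreover,
$$|P_1-P|\le(1-t)\sum_{j\ne0}|j|(m_j+n_j)\le3\delta\quad\text{on }\T,$$
and $P_1$ is regular. By \eqref{E: W} and \eqref{E: sensitivity}, $T_{P_1}$ at the radius $\rho_1$ differs from $T_P$ at the radius $\rho$ by at most $K_2\delta\ell^2$, with an absolute constant $K_2$. Choose $\varepsilon$ so small that $K_2\delta\ell^2\le\frac12c_3\theta^4$ on $\cB$. Proposition \ref{Prop: transfer} then applies to $P_1$, and gives
$$\sqrt{\rA}\le\rho_1=\sqrt{\rA}-\delta,$$
a contradiction.\hfill$\square$

\section{Condition numbers close to one}\label{Sec: small}
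At the other end of the range, constant multipliers suffice, and the two rates differ by a fixed proportion.

\begin{theorem}\label{Thm: small}
With the parameters of Theorem \ref{Thm: main}, we have $\rA\le\frac94(1-\theta)^2$ for every $\theta\in(0,1)$. If $\theta$ is sufficiently close to $1$, some finite-dimensional run of \eqref{FISTA} has rate greater than $\frac73(1-\theta)^2$.
\end{theorem}

\begin{proof}
Let $\frac32\beta\le\rho<1$, so that $q=b/\zeta$ satisfies $|q|\le\frac23$. For \eqref{ABF}, the choice $M=1$, $N=\frac{2}{3b}$ gives
$$4T_M\re M-|X|^2=4\re\big[(1-q)^2\big]-\big|q^2-\tfrac43q+\tfrac23\big|^2.$$
This is a superharmonic function of $q$. For $q=\frac23e^{-i\omega}$, it equals $\frac{16}{81}(12\cos^2\omega-17\cos\omega+7)>0$. It is therefore positive for $|q|\le\frac23$. Proposition \ref{Prop: upper} and Lemma \ref{Lem: radius} give the first claim.

For \eqref{FISTA}, take $\rho=\frac{20}{13}\beta$ and $\zeta=e^{i\pi/3}$. Then $W$ does not depend on $\theta$, and
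$$4\re W=-0.555,\qquad (\im W)^2=\tfrac34b^2(2-b)^2>0.577.$$
Hence $|1+W|>1-\re W$, which means that the principal square root $\alpha$ of $1+W$ satisfies $\re\alpha>1$. For $v=1$ and $p=\alpha-1$, we have $v+p=\alpha$ and $Wv-p=\alpha p$. By \eqref{E: dominance},
$$Q=\re\big[\bar p\,(|\alpha|^2M+N)\big]\ge(|\alpha|^2m_0+n_0)\big(\re p-2\rho|p|\big).$$
When $\beta$ is small, this is positive for every nonzero pair $(M,N)\in\cM_\rho^2$. Proposition \ref{Prop: lower}(i) gives a run with rate $\frac{400}{169}\beta^2>\frac73\beta^2$.
\end{proof}

\section{Conclusions}\label{Sec: conclusions}
For the step size $1/L$ and the standard momentum, the factor $1-\theta$ of \cite{Wang_2026} can be lowered to $1-\frac43\theta-\frac{4}{9\sqrt3}\theta^{3/2}+\cO(\theta^{7/4})$ as $\theta\to0$, and no further. The worst-case rate of \eqref{FISTA} is strictly worse when the condition number is sufficiently large or sufficiently close to one. This is a comparison of worst cases, and does not rank the methods on a given problem. The slow instances come from a separation argument, and we have not estimated their dimension or the thresholds on $\theta$. It remains open whether $\rA<\rF$ for every $\theta\in(0,1)$, what the exact order of the gap is as $\theta\to0$, and whether $\rA=\rN$ for all small $\theta$.

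\end{document}
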